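# How Many Rounds Can Low-Rank Hessians Save? A Rank–Payload Trade-off for Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank local Hessian fits into a few model-sized messages. For quadratic losses, this removes the condition number from the round complexity of federated learning (FL). We show that for smooth convex losses it does not. We consider ridge-regularized objectives with global condition number $\kappa$ and arbitrary heterogeneity. Each client's loss depends on $k$ public linear forms of the model, and each client uploads $B$ arbitrary bits per round. When the dimension $D$ and the number of clients are of order $\kappa^9$ and uploads are model-sized, every randomized protocol needs $\tilde\Omega(\kappa^{1/2-40/(k-2)})$ rounds in the worst case to reach constant accuracy. In this regime, rank of order $\log D/\log\log D$ already makes accelerated gradient descent optimal up to polylogarithmic factors. Conversely, once $B^{1/k}$ exceeds a polylogarithm, we give a protocol with $\tilde O(1+\sqrt\kappa\,B^{-2/k})$ rounds. For fixed $k\ge3$, polynomial payloads, and sufficiently large polynomial dimension and client count, the round complexity is therefore $1+\sqrt\kappa\,B^{-2/k}$ up to a factor $\kappa^{O((\log k)/k)}$.

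## 1 Introduction

Accelerated gradient descent minimizes a smooth, strongly convex federated objective in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds, with one gradient per client per round (Nesterov, 2004). Second-order methods aim to do better at the same payload. FHaN (Anonymous, 2027) pursues this aim through low-rank curvature. Each client reads a few Hessian columns and uploads one model-sized vector. Its guarantee is local and assumes bounded heterogeneity, so it does not isolate the value of low rank.

To isolate it, suppose that every local Hessian has rank at most $k$ everywhere, that its range lies in a fixed subspace known to the server, and that local computation is free. A quadratic loss is then described by $O(k^2)$ numbers, and one round suffices. For a general convex loss, the server can still assemble the exact global Hessian in every round. *How many rounds does this structure save, and how does the saving depend on the rank and the payload?*

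The usual hard instances cannot answer this. Nesterov's chain is a sum of rank-one quadratics, and clients holding its links can upload them all at once. A low-rank convex function can hide much more, since it can store a large table with one facet per entry. Chaining such tables meets two obstacles. First, a mixture of wrong table addresses can imitate the correct address, so errors multiply along the chain. Second, the tables must be too large for model-sized messages, so addresses cannot have their own coordinates.

We overcome both by encoding each address as a multilinear polynomial and spreading it over many clients. Rank-one penalties check the encoding, and the errors of successive links then add. Our contributions are as follows.

- **A lower bound for all protocols.** With model-sized uploads, and dimension and client count of order $\kappa^9$, constant rank forces $\kappa^{1/2-O(1/k)}$ rounds. Rank $\log_2\kappa$ forces $\Omega(\sqrt\kappa/\log^8\kappa)$ rounds. No span or oracle restriction is imposed (Theorem 5.4, Corollary 5.7).
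- **An upper bound.** Uploading tables of proximal points gives $\tilde O(1+\sqrt\kappa B^{-2/k})$ rounds, globally and without client similarity, when $B^{1/k}$ exceeds a polylogarithm (Theorem 5.5).
- **A trade-off.** For fixed rank and large enough polynomial problem size, the exponents of $\kappa$ in the two bounds differ by $O((\log k)/k)$ at every polynomial payload (Corollary 5.6).

## 2 Related Work

**Federated second-order optimizers.** FedNL (Safaryan et al., 2022) compresses Hessians, FedNS (Li et al., 2024) sketches them, and FHaN samples their columns. Closest to our setting, Qian et al. (2022) express each Hessian in a basis of the client's low-dimensional data subspace and obtain fast local rates. Our lower bound concerns the global problem and does not contradict local guarantees.

**Low-rank finite sums.** Dong et al. (2022) minimize sums of low-dimensional convex functions with a number of sequential subgradient calls nearly linear in the total dimension of the summands, independently of conditioning. Jiang et al. (2026) study the running time of interior-point methods for sparse and low-rank sums. We study rounds.

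**Lower bounds.** Arjevani & Shamir (2015) prove a $\sqrt\kappa$ round bound for algorithms obeying a structural restriction. Woodworth et al. (2018) and Bubeck et al. (2019) treat parallel oracle models. Vempala et al. (2020) and Ghadiri et al. (2024) bound the total number of bits. None of these results gives a round bound for constant-rank clients with arbitrary model-sized messages.

**Techniques.** Lemma 5.1 is a standard pointer-chasing argument in the style of Nisan & Wigderson (1993). Checking multilinear encodings along axis-parallel lines comes from Babai et al. (1991). Soundness against locally consistent distributions is in the spirit of Kalai et al. (2014). What we add is a realization by low-rank convex penalties with polylogarithmic conditioning overhead.

Our protocol is an inexact proximal method of multipliers (Rockafellar, 1976). It uses a relative error criterion as in Solodov & Svaiter (1999) and the averaging of graph points of Burachik et al. (1999). The exponent $2/k$ parallels polyhedral approximation of convex bodies (Dudley, 1974).

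## 3 Preliminaries

**Federated learning.** With the client weights absorbed into the losses, the objective is

$$F(w)=\sum_{j=1}^m\phi_j(A_jw)+\frac\lambda2\|w\|^2,\qquad w\in\mathbb R^D,\quad A_j\in\mathbb R^{k\times D}.\tag{1}$$

**Assumption 3.1 (Smooth rank-$k$ clients).** Each $\phi_j$ is nonnegative and twice continuously differentiable, with $0\preceq\nabla^2\phi_j\preceq I$. Moreover, $\sum_jA_j^\top A_j\preceq LI$ and $F(0)\le\Delta$.

Each local Hessian thus has rank at most $k$, and $\lambda I\preceq\nabla^2F\preceq(L+\lambda)I$. We put $\kappa=L/\lambda\ge1$. A point $\hat w$ is *$\varepsilon$-accurate* if $F(\hat w)-\min F\le\varepsilon\Delta$.

**Protocols.** The matrices $A_j$ and the numbers $L,\lambda,\Delta$ are public. Only client $j$ knows $\phi_j$. In each round, all clients simultaneously upload $B$ bits each. An upload may depend arbitrarily on the client's loss, all earlier uploads, and shared randomness. Downlink and computation are free. After the last round, the server outputs $\hat w$.

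For given $\kappa,k,B,m,D$, let $T^*$ be the least number of rounds that suffices, for all public data, to be $1/100$-accurate with probability at least $1/2$ on every instance. Logarithms are binary. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

## 4 Methodology

Sections 4.1–4.3 construct the hard instances, and Section 4.4 gives the protocol.

### 4.1 Pointer Chasing with Encoded States

Fix integers $3\le k\le\log\kappa$, $7\le h\le\log\kappa$ and $1\le B\le\kappa^{2^{h-3}}$. Set

$$d=k-2,\quad r=\lceil\log\kappa\rceil,\quad q=2^r,\quad b=\Big\lceil\frac{\log(Bq^{h+4})}d\Big\rceil,\quad n=db,\quad R=\Big\lfloor\frac{\sqrt\kappa}{1200\,r^8\,4^b}\Big\rfloor,\quad M=Rn.\tag{2}$$

We will show that $R$ rounds are necessary, so assume $R\ge1$. Then $b,d,h\le r$.

Draw independent uniformly random tables $\Phi_1,\dots,\Phi_R:\{0,1\}^n\to\{0,1\}^n$ and define

$$p_0=p_1=0,\qquad p_{i+1}=p_{i-1}\oplus\Phi_i(p_i).\tag{3}$$

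We run (3) one bit at a time on a *state* $u\in\{0,1\}^{2n}$ consisting of two registers. During phase $i$, the *read register* holds $p_i$, and the other register changes from $p_{i-1}$ to $p_{i+1}$ in $n$ *layers*. For $\ell=0,\dots,M-1$, this gives

$$u_0=0,\qquad u_{\ell+1}=u_\ell\oplus s_\ell(p)\,\delta_\ell .$$

Here $p$ is the content of the read register of $u_\ell$, the vector $\delta_\ell$ is a public unit vector, and $s_\ell$ is one output bit of the current table. The state $u_M$ contains $p_{R+1}$.

Let $\mathbb F$ be the field with $q$ elements, identified additively with $\{0,1\}^r$. Split each register into $d$ digits of $b$ bits. Pack the $2d$ digits into $2^h$ field elements, without splitting a digit and padding with zeros. This is possible because

$$n\le(2^{h-3}+h+5)r\le2^{h-2}r,\qquad\text{so}\qquad 2^h\lfloor r/b\rfloor\ge 2^hr/(2b)\ge2d.$$

Let $P_u:\mathbb F^h\to\mathbb F$ be the multilinear polynomial taking these values on $\{0,1\}^h$. Then $P_{u\oplus u'}=P_u+P_{u'}$.

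For real arrays indexed by $\xi\in\mathbb F^i$ and a further index $v$, we use the inner product $\langle z,z'\rangle=\mathbb E_\xi\sum_vz(\xi,v)z'(\xi,v)$, with $\xi$ uniform. Encode the state $u$ by $\psi_u(\xi,v)=\mathbf 1[P_u(\xi)=v]$. A nonzero polynomial of total degree at most $h$ vanishes on at most an $h/q$ fraction of $\mathbb F^h$. Hence

$$\|\psi_u\|=1,\qquad0\le\langle\psi_u,\psi_{u'}\rangle\le h/q\quad(u\ne u').\tag{4}$$

### 4.2 Checking a Symbol with Rank-One Constraints

The model $w$ will be a collection of arrays. A *constraint* has the form $A_jw\in K_j$, where $K_j$ is a closed convex cone. Scalar equalities and inequalities are the cases $K_j=\{0\}$ and $K_j=\mathbb R_+$. An entrywise condition indexed by $\xi\in\mathbb F^i$ yields one constraint per entry, with the linear map multiplied by $q^{-i/2}$.

The *violation* $\rho$ and the *size* $\nu$ of a set of constraints are defined by

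$$\rho^2=\sum_j\operatorname{dist}^2(A_jw,K_j),\qquad\nu^2=\sum_j\|A_jw\|^2 .$$

Call a subset of $\mathbb F=\{0,1\}^r$ a *block* if it consists of all strings with a given prefix, of any length from $0$ to $r$.

For $o\in\mathbb F^h$ and $V\subseteq\mathbb F$, the *$(o,V)$-checker* has arrays $z^i$ on $\mathbb F^i\times\mathbb F$ for $0\le i\le h$, and arrays $\pi^i$ on $\mathbb F^{i-1}\times\mathbb F^2$ for $1\le i\le h$. Its *output* is $z^h$. Its constraints are:

- **(C1)** $z^i\ge0$, and $z^0(v)=0$ for $v\notin V$.
- **(C2)** $\sum_{\sigma\in J}\pi^i(\xi,v,\sigma)\ge0$ for every block $J$.
- **(C3)** $z^{i-1}(\xi,v)=\sum_\sigma\pi^i(\xi,v,\sigma)$.
- **(C4)** $z^i((\xi,t),v)=\sum_\sigma\pi^i(\xi,\,v-\sigma(t-o_i),\,\sigma)$.

Conditions (C2) and (C3) are indexed by $\xi\in\mathbb F^{i-1}$, and (C4) by $(\xi,t)\in\mathbb F^i$. The entry $\pi^i(\xi,v,\sigma)$ is the weight given to the affine function $t\mapsto v+\sigma(t-o_i)$ on one axis-parallel line. The non-singleton blocks in (C2) are logically redundant. They reduce a loss of $\sqrt q$ in the analysis to $O(\sqrt r)$.

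### 4.3 The Hard Objective

For $p\in\{0,1\}^n$, read its digits as binary fractions to obtain $\bar p\in[0,1)^d$. Put $\chi(p)=(1,\bar p,\|\bar p\|^2)\in\mathbb R^k$. The vector $g_p=(4^{-b}-\|\bar p\|^2,\,2\bar p,\,-1)$ satisfies

$$\langle g_p,\chi(p')\rangle=4^{-b}-\|\bar p-\bar p'\|^2,\qquad\|g_p\|\le3d.\tag{5}$$

This inner product equals $4^{-b}$ if $p'=p$ and is nonpositive otherwise. For $s\in\{0,1\}$, we store the table $s_\ell$ in the cone

$$K_{\ell,s}=\{x\in\mathbb R^k:\langle g_p,x\rangle\le0\text{ for all }p\text{ with }s_\ell(p)\ne s\}.$$

It contains $\chi(p)$ exactly when $s_\ell(p)=s$.

A *test* $e$ is an ordered pair of positions in one digit, possibly equal, and $e(p)$ is the product of the two bits. There are $db^2$ tests. Expanding the binary fractions gives public vectors $c_0,c_e\in\mathbb R^k$ with

$$\chi(p)=c_0+\sum_ee(p)\,c_e,\qquad\sum_e\|c_e\|\le2d.\tag{6}$$

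Introduce arrays $x_0,\dots,x_M$ and $y_{\ell,s}$ on $\mathbb F^h\times\mathbb F$. For every layer $\ell$, bit $s$, test $e$ and bit $a$, introduce a separate checker with output $z_{\ell,s,e,a}$. Its point $o\in\{0,1\}^h$ is the location of the tested digit of the read register. Its set $V$ is chosen so that $P_u(o)\in V$ exactly when the test has value $a$.

Let $(S_\ell y)(\xi,v)=y(\xi,v+P_{\delta_\ell}(\xi))$. This map is an orthogonal involution, and $S_\ell\psi_u=\psi_{u\oplus\delta_\ell}$. Layer $\ell$ consists of its checkers and the following constraints:

- **(L1)** $x_\ell\ge0$ and $y_{\ell,s}\ge0$. The last layer also contains $x_M\ge0$.
- **(L2)** $x_\ell=y_{\ell,0}+y_{\ell,1}$ and $x_{\ell+1}=y_{\ell,0}+S_\ell y_{\ell,1}$.
- **(L3)** $y_{\ell,s}=z_{\ell,s,e,0}+z_{\ell,s,e,1}$ for all $s,e$.
- **(L4)** $y_{\ell,s}(\xi,v)\,c_0+\sum_ez_{\ell,s,e,1}(\xi,v)\,c_e\in K_{\ell,s}$ for all $s,\xi,v$.

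Write $\alpha_\ell=\langle\psi_{u_\ell},x_\ell\rangle$, $W=5r^5M$ and $\lambda=2/\kappa$. With $\rho$ and $\nu$ taken over all layers, define

$$F_0(w)=\tfrac12\rho^2+16\lambda W(\alpha_0-1)^2+\tfrac\lambda2\nu^2.\tag{7}$$

Each constraint becomes a client, as does the middle term. Only the cones in (L4) depend on the tables. Every other client is public and has rank one.

### 4.4 Uploading Proximal Tables

The notation here and in Appendix C is independent of the construction above. Put $\mu=\kappa^{-1/2}$. Divide $F$ and $\Delta$ by $\sqrt{L\lambda}$, and move a factor $\sqrt L$ from $A_j$ into $\phi_j$. Then the stacked matrix $A$ has norm at most $1$, the ridge parameter is $\mu$, and each $\phi_j$ is $1/\mu$-smooth.

For $\gamma\in[\mu,1]$, set $U=12/\gamma^2$ and $\tau=\mu/(30Umk)$. The grid $\mathcal G$ consists of $0$ and the numbers $\pm\tau(1+\sqrt\gamma)^i$, $i\ge0$, up to and including the first magnitude that is at least $U$.

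> **Algorithm 1.** Start from $w=0$, $y=0\in\mathbb R^{mk}$ and $\zeta^2=2\Delta/\mu$. In each round:
>
> 1. For every $g\in\mathcal G^k$, client $j$ computes $x_j^g=\operatorname{prox}_{\phi_j}(A_jw+y_j+\zeta g)$. It uploads an approximation $\tilde x_j^g$ with error at most $\zeta\tau$.
> 2. The server sets $\tilde y_j^g=A_jw+y_j+\zeta g-\tilde x_j^g$. It finds $w^+$ and distributions $\theta_j$ on $\mathcal G^k$ satisfying (8) and (9).
> 3. It updates $(w,y)\leftarrow(w^+,y^+)$ and $\zeta^2\leftarrow(1-\mu/(3\gamma))\zeta^2$.
>
> Output $w$.

In step 2, $\tilde x$ and $\tilde y$ are the stacked random vectors obtained by drawing client $j$'s grid point from $\theta_j$. Put $\bar x=\mathbb E\tilde x$, $y^+=\mathbb E\tilde y$, $z=(w,y)$ and $z^+=(w^+,y^+)$. The conditions are

$$\mu w^++A^\top y^++\gamma(w^+-w)=0,\qquad\bar x=Aw^+-\gamma(y^+-y),\tag{8}$$

$$\mathbb E\langle\tilde x-\bar x,\tilde y-y^+\rangle\le\tfrac\gamma2\|z^+-z\|^2+mk\tau^2\zeta^2.\tag{9}$$

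This is a convex feasibility problem. Indeed, $\mathbb E\langle\tilde x,\tilde y\rangle$ is linear in the $\theta_j$, and (8) gives $-\langle\bar x,y^+\rangle=\mu\|w^+\|^2+\gamma\langle z^+,z^+-z\rangle$.

## 5 Complexity Analysis

The lower bound rests on three lemmas, proved in Appendix A.

**Lemma 5.1 (Pointer chasing).** *Suppose player $i$ holds $\Phi_i$, and in each round the players simultaneously and deterministically write fixed-length messages of total length $B'$ on a blackboard. Any list of at most $K$ strings determined by the first $R-1$ rounds contains $p_{R+1}$ with probability at most*

$$K2^{-n}+R\sqrt{R(B'+n)2^{-n}}.$$

**Lemma 5.2 (Checker).** *Let $\rho$ and $\nu$ refer to one $(o,V)$-checker, and let $u$ be a state.*

*(a) If $P_u(o)\in V$, some assignment has output $\psi_u$, $\rho=0$ and $\nu^2\le4hr$.*

*(b) If $P_u(o)\notin V$, every assignment satisfies $|\langle\psi_u,z^h\rangle|\le2r(\rho+\nu/\sqrt q)$.*

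**Lemma 5.3 (Errors add along the chain).** *Fix the tables, and let $\rho$ and $\nu$ refer to all layers.*

*(a) Some $w^\circ$ has $\alpha_0=1$, $\rho=0$ and $\nu^2\le W$.*

*(b) Every $w$ satisfies $\alpha_0-\alpha_M\le31r^34^b\sqrt M\,(\rho+\nu/\sqrt q)$.*

### 5.1 Round Complexity for Rank-$k$ Clients

**Theorem 5.4 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $3\le k\le\log\kappa$, $7\le h\le\log\kappa$, $1\le B\le\kappa^{2^{h-3}}$ and $m,D\ge(2\kappa)^{h+2}$ be integers. Under Assumption 3.1,*

$$T^*\ge\left\lfloor\frac{c\,\sqrt\kappa}{\log^8\kappa}\,\Big(B\,(2\kappa)^{h+4}\Big)^{-2/(k-2)}\right\rfloor .$$

*The bound holds even for infinitely differentiable losses with Lipschitz Hessians.*

**Theorem 5.5 (Upper bound).** *There is an absolute constant $C$ with the following property. Let $k\ge1$, $\Lambda=\log(2mk\kappa)$, $B\ge(C\Lambda^2)^k$ and $0<\varepsilon<1$. Under Assumption 3.1, Algorithm 1 with a suitable $\gamma$ uploads at most $B$ bits per client per round and is $\varepsilon$-accurate after*

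$$O\Big(\big(1+\Lambda^4\sqrt\kappa\,B^{-2/k}\big)\log(2\kappa/\varepsilon)\Big)\ \text{rounds}.$$

The proofs are in Appendices B and C. In the following corollaries, proved in Appendix D, $\kappa\to\infty$.

**Corollary 5.6 (Trade-off).** *Fix $k\ge3$, $\beta>0$ and $a\ge\log k+10$. Let $B=\lceil\kappa^\beta\rceil$ and $m=D=\lceil\kappa^a\rceil$. Then*

$$\Big(\frac12-\frac{2\beta}k\Big)_+-O\Big(\frac{\log k}k\Big)-o(1)\ \le\ \log_\kappa(1+T^*)\ \le\ \Big(\frac12-\frac{2\beta}k\Big)_++o(1),$$

*where the constant in $O(\cdot)$ is absolute.*

**Corollary 5.7 (Model-sized uploads).** *Let $m=D=\lceil(2\kappa)^9\rceil$ and $B=64D$.*

1. *For fixed $k\ge3$, we have $\tilde\Omega(\kappa^{1/2-40/(k-2)})\le1+T^*\le\tilde O(1+\kappa^{1/2-18/k})$.*
2. *If $k=o(\log D/\log\log D)$, then $T^*\le\sqrt\kappa/(\log\kappa)^{\omega(1)}$.*
3. *If $k=\Omega(\log D/\log\log D)$, then $T^*\ge\sqrt\kappa/(\log\kappa)^{O(1)}$. If $k\ge\log\kappa$, then $T^*=\Omega(\sqrt\kappa/\log^8\kappa)$.*

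*Moreover, for every fixed $a\ge1$, a lower bound of $\tilde\Omega(\kappa^{1/2-O_a(1/k)})$ holds for uploads of $D^a$ bits, with a suitable $m=D=\kappa^{O_a(1)}$.*

### 5.2 Theoretical Comparisons

Table 1 shows that quadratic and convex losses of the same rank behave very differently. At large constant rank, quadratics take one round, while convex losses take almost $\sqrt\kappa$. Better Hessian approximation cannot close this gap, since Theorem 5.4 allows every client to upload high-precision Hessians at polynomially many points in each round.

Table 1: Rounds to constant accuracy in the regime of Corollary 5.7, up to polylogarithmic factors.

| Local losses | Lower bound | Upper bound |
|---|---|---|
| Quadratic, constant rank | $1$ | $1$ |
| Convex, constant rank $k\ge3$ | $\kappa^{1/2-40/(k-2)}$ | $1+\kappa^{1/2-18/k}$ (Algorithm 1) |
| Convex, rank $\Omega(\log D/\log\log D)$ | $\sqrt\kappa$ | $\sqrt\kappa$ (accelerated gradient) |

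**Boundary cases.** The lower bound is a worst-case statement about heterogeneous clients. Its parameter $\kappa$ is the condition number of the global objective, and it needs $m$ and $D$ to be large polynomials in $\kappa$. It is vacuous at small ranks: Corollary 5.7 gives a polynomial bound from $k=83$ on, and we have not optimized this constant. The upper bound does not charge for the public matrices $A_j$, which amount to $k$ model-sized vectors per client.

## 6 Conclusion

For heterogeneous smooth convex clients, in the regimes above, local Hessian rank $k$ and payload $B$ save a factor of about $B^{2/k}$ in rounds over accelerated gradient descent, up to $\kappa^{O((\log k)/k)}$. A larger worst-case saving requires assumptions beyond low rank, such as client similarity or slowly varying curvature. The exact exponent at each fixed rank remains open.

## A Auxiliary Lemmas

### A.1 Proof of Lemma 5.1

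For $0\le t\le R-1$, let $Z_t$ consist of the first $t$ rounds of messages and the pointers $p_0,\dots,p_{t+1}$. Fixing $Z_t$ imposes a separate condition on each table, so the tables are independent given $Z_t$.

Let $\tau_t(p)$ be the total variation distance from uniform of the law of $\Phi_{t+1}(p)$ given $Z_t$. Put $\epsilon_t=\mathbb E\,\tau_t(p_{t+1})$. By (3), $\epsilon_t$ is the expected distance from uniform of $p_{t+2}$ given $Z_t$. Clearly $\epsilon_0=0$.

Let $t\ge1$ and condition on $Z_{t-1}$. Then $p_{t+1}$ is a function of $\Phi_t$, and each player's next message is a function of that player's table. The function $\tau_t(\cdot)$ is therefore determined by the message of player $t+1$, and is conditionally independent of $p_{t+1}$. Since $0\le\tau_t\le1$,

$$\epsilon_t\le\epsilon_{t-1}+2^{-n}\sum_p\mathbb E\,\tau_t(p).$$

The entries of $\Phi_{t+1}$ are independent, so

$$\sum_pI(\Phi_{t+1}(p);Z_t)\le H(Z_t)\le R(B'+n).$$

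Pinsker's and Jensen's inequalities now give $\epsilon_t\le\epsilon_{t-1}+\sqrt{R(B'+n)2^{-n}}$. The list is determined by $Z_{R-1}$, so it contains $p_{R+1}$ with probability at most $K2^{-n}+\epsilon_{R-1}$. ∎

### A.2 Proof of Lemma 5.2

For $\xi\in\mathbb F^i$, put $P^i(\xi)=P_u(\xi,o_{i+1},\dots,o_h)$. By multilinearity, there are functions $Q^i$ on $\mathbb F^{i-1}$ with

$$P^i(\xi,t)=P^{i-1}(\xi)+Q^i(\xi)(t-o_i).$$

**(a)** Take $z^i(\xi,v)=\mathbf 1[v=P^i(\xi)]$ and $\pi^i(\xi,v,\sigma)=\mathbf 1[v=P^{i-1}(\xi),\ \sigma=Q^i(\xi)]$. All constraints hold. Satisfied equalities have size zero, and each $\sigma$ lies in $r+1$ blocks. Hence $\nu^2=h+1+h(r+1)\le4hr$.

**(b)** Put $a_i=\mathbb E_\xi z^i(\xi,P^i(\xi))$. Let $\rho_0$ be the violation of (C1). For $i\ge1$, let $\rho_i$ and $\nu_i$ be the violation and size of (C2)–(C4) at index $i$. Since $P_u(o)\notin V$, we have $a_0\le\rho_0$.

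Fix $i\ge1$ and $\xi\in\mathbb F^{i-1}$, and write $v^*=P^{i-1}(\xi)$ and $\sigma^*=Q^i(\xi)$. Evaluate the right side of (C4) at $v=P^i(\xi,t)$ and average over $t$. For $\sigma\ne\sigma^*$, the element $v^*+(\sigma^*-\sigma)(t-o_i)$ is uniform in $\mathbb F$. The average is therefore

$$\pi^i(\xi,v^*,\sigma^*)+\frac1q\sum_v\Big(\sum_\sigma\pi^i(\xi,v,\sigma)-\pi^i(\xi,v,\sigma^*)\Big).\tag{10}$$

Both $\mathbb F$ and $\{\sigma^*\}$ are blocks. By Cauchy–Schwarz, the mean over $\xi$ of the second term in (10) is at most $2\nu_i/\sqrt q$.

The set $\mathbb F\setminus\{\sigma^*\}$ is a disjoint union of $r$ blocks. So the first term in (10) is at most $z^{i-1}(\xi,v^*)$, plus one absolute residual of (C3), plus the negative parts of $r$ sums in (C2). Including the residual of (C4) and applying Cauchy–Schwarz gives

$$a_i\le a_{i-1}+\sqrt{r+2}\,\rho_i+2\nu_i/\sqrt q.$$

Summing over $i$ yields $a_h\le\sqrt{(h+1)(r+2)}\,\rho+2\sqrt h\,\nu/\sqrt q$. The constraint $z^h\ge0$ gives $a_h\ge-\rho$. Since $a_h=\langle\psi_u,z^h\rangle$ and $7\le h\le r$, the claim follows. ∎

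### A.3 Proof of Lemma 5.3

In layer $\ell$, write $\psi=\psi_{u_\ell}$, let $p$ be the content of the read register, and put $s^*=s_\ell(p)$.

**(a)** Set $x_\ell=y_{\ell,s^*}=\psi$ and $x_M=\psi_{u_M}$. Fill the checkers with indices $(\ell,s^*,e,e(p))$ using Lemma 5.2(a), and set all other variables to zero. By (6), each nonzero vector in (L4) equals $\chi(p)\in K_{\ell,s^*}$. The other constraints hold by construction. The squared size of a layer is at most

$$3+4hr\,db^2+\|\chi(p)\|^2\le3+4r^5+3r^2\le5r^5.$$

**(b)** Let $\rho_\ell$ and $\nu_\ell$ refer to layer $\ell$. Put

$$\eta=2r(\rho_\ell+\nu_\ell/\sqrt q),\qquad s=1-s^*,\qquad\upsilon=\langle\psi,y_{\ell,s}\rangle.$$

Thus $\upsilon$ measures how much of the correct state takes the wrong branch.

For each test $e$, Lemma 5.2(b) gives $|\langle\psi,z_{\ell,s,e,1-e(p)}\rangle|\le\eta$. Using (L3) when $e(p)=1$, we obtain in both cases

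$$|\langle\psi,z_{\ell,s,e,1}\rangle-e(p)\upsilon|\le\eta+\rho_\ell\le2\eta.$$

Let $\bar\chi$ be the mean over $\xi$ of the vector in (L4) at $(s,\xi,P_{u_\ell}(\xi))$. By (6), $\|\bar\chi-\upsilon\chi(p)\|\le4d\eta$. Since $s\ne s_\ell(p)$, the cone $K_{\ell,s}$ lies in the half-space $\langle g_p,\cdot\rangle\le0$. Hence $\langle g_p,\bar\chi\rangle\le\|g_p\|\rho_\ell$. By (5),

$$4^{-b}\upsilon=\langle g_p,\upsilon\chi(p)\rangle\le3d(\rho_\ell+4d\eta)\le15d^2\eta.\tag{11}$$

The first equation of (L2) gives $\alpha_\ell\le\langle\psi,y_{\ell,s^*}\rangle+\upsilon+\rho_\ell$. Since $\psi_{u_{\ell+1}}=S_\ell^{s^*}\psi$, the second equation and (L1) give

$$\alpha_{\ell+1}\ge\langle\psi,y_{\ell,s^*}\rangle+\langle S_\ell\psi,y_{\ell,s}\rangle-\rho_\ell\ge\langle\psi,y_{\ell,s^*}\rangle-2\rho_\ell.$$

Together with (11), this yields

$$\alpha_\ell-\alpha_{\ell+1}\le\upsilon+3\rho_\ell\le31r^34^b(\rho_\ell+\nu_\ell/\sqrt q).$$

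The layers partition the constraints, so summing over $\ell$ and applying Cauchy–Schwarz completes the proof. ∎

## B Proof of Theorem 5.4

By (2), $4^b\le4(B(2\kappa)^{h+4})^{2/(k-2)}$. It therefore suffices to show $T^*\ge R$ when $R\ge1$. We will use the bounds

$$M\le r^2R,\qquad W\le\sqrt\kappa/(960r).\tag{12}$$

**Size of the instance.** A checker has at most $10q^{h+1}$ constraints, and a layer has at most $4r^3$ checkers. A layer thus has at most $50r^3q^{h+1}$ constraints. By (12), there are at most $50r^3Mq^{h+1}+1\le q^{h+2}$ clients.

Every variable occurs alone in a nonnegativity constraint, so there are also at most $q^{h+2}$ variables. We reach the prescribed $m$ and $D$ by adding zero losses and coordinates that appear only in the ridge term. The added clients know nothing about the tables, and discarding the added coordinates does not increase the objective.

**The instance satisfies Assumption 3.1.** Since every variable occurs alone in a constraint, $\nu$ is a Euclidean norm. It does not depend on the tables. Choose public coordinates in which $\nu=\|w\|$. Then the constraint maps satisfy $\sum_jA_j^\top A_j=I$. Each loss $\frac12\operatorname{dist}^2(\cdot,K_j)$ is nonnegative and convex, with 1-Lipschitz gradient.

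Put $\omega=32\lambda W$, which is at most $1$ by (12). The middle term of (7) is the loss $\frac12(t-\sqrt\omega)^2$ applied to the public linear form $t=\sqrt\omega\,\alpha_0$. Since $|\alpha_0|\le\|w\|$, we may take $L=2$, and then $L/\lambda=\kappa$. Scalar maps are padded with zero rows.

Convolve each loss with a symmetric smooth probability density supported in a ball of radius $\delta$. The result is convex and infinitely differentiable, and its Hessian is Lipschitz and at most $I$. It exceeds the original loss by an amount in $[0,\delta^2/2]$. For a small public $\delta$, the resulting objective satisfies

$$F_0\le F\le F_0+\lambda W/4.$$

As $F_0(0)=16\lambda W$, we may take $\Delta=17\lambda W$.

**An accurate point reveals the last pointer.** Lemma 5.3(a) gives $\min F\le3\lambda W/4$. Every $1/100$-accurate point therefore has $F_0\le\lambda W$. By (7), it satisfies

$$\rho^2\le4W/\kappa,\qquad\nu^2\le2W,\qquad\alpha_0\ge3/4.$$

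Since $q\ge\kappa$, Lemma 5.3(b), (12) and (2) give

$$\alpha_0-\alpha_M\le124\,r^34^b\sqrt{MW/\kappa}\le278\,r^{15/2}4^bR/\sqrt\kappa\le1/4.$$

Thus $u_M$ belongs to $\mathcal U=\{u:\langle\psi_u,x_M\rangle\ge1/2\}$, a set computable from the output alone.

Put $t=|\mathcal U|$. By (4) and $\|x_M\|^2\le\nu^2\le2W$,

$$t^2/4\le\Big\langle\sum_{u\in\mathcal U}\psi_u,\,x_M\Big\rangle^2\le2W(t+t^2h/q).$$

By (12), $2Wh/q\le1/8$. Hence $t\le16W\le\kappa$. An accurate output thus yields a list of at most $\kappa$ strings containing $p_{R+1}$. If an output yields a longer list, we replace that list by the empty one.

**Reduction.** Suppose that a protocol with at most $R-1$ rounds succeeds with probability at least $1/2$ on every instance. Fix its randomness so that it succeeds with probability at least $1/2$ over the tables.

Player $i$ simulates the clients in (L4) for the layers of phase $i$. All other uploads can be computed from the blackboard. Thus $B'\le q^{h+2}B$, while $2^n\ge q^{h+4}B$. By Lemma 5.1, the success probability is at most

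$$q^{-10}+\sqrt{2R^3/q^2}<1/2,$$

where we used $R\le\sqrt q/1200$. This is a contradiction. ∎

## C Proof of Theorem 5.5

Let $w^*$ minimize $F$. Put $x^*=Aw^*$, $y_j^*=\nabla\phi_j(x_j^*)$ and $z^*=(w^*,y^*)$. Then $\mu w^*+A^\top y^*=0$.

We show that $\|z-z^*\|\le\zeta$ throughout. Nonnegativity and smoothness give $\|y_j^*\|^2\le2\phi_j(x_j^*)/\mu$. Hence $\|z^*\|^2\le2F(w^*)/\mu\le2\Delta/\mu$, so the claim holds initially. For the inductive step, rescale so that $\zeta=1$.

Write $c=Aw+y$. For a stacked grid point $g$, put $y^g=c+g-x^g$, so that $y_j^g=\nabla\phi_j(x_j^g)$. The maps $\operatorname{prox}$, $I-\operatorname{prox}$ and $2\operatorname{prox}-I$ are nonexpansive, and $\|c-x^*-y^*\|\le\sqrt2$. Therefore

$$\max\big\{\|x^g-x^*\|,\ \|y^g-y^*\|,\ \|(x^g-y^g)-(x^*-y^*)\|\big\}\le\|g\|+\sqrt2.\tag{13}$$

**The server's problem is feasible.** For $a\in\mathbb R^{mk}$ with $\|a\|\le U$, round each coordinate independently and without bias to its two neighbors in $\mathcal G$. This defines distributions $\theta_j$ that depend continuously on $a$, with

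$$\mathbb Eg=a,\qquad\mathbb E\|g-a\|^2\le(\gamma\|a\|^2+mk\tau^2)/4.\tag{14}$$

Put $v(a)=\bar x-y^+-(Aw-y)$. Since $\bar x+y^+=c+a$, we have

$$\bar x-Aw=\tfrac12(a+v(a)),\qquad y^+-y=\tfrac12(a-v(a)).$$

By (13), (14) and $\tau\sqrt{mk}\le1/20$,

$$\|v(a)\|\le\mathbb E\|g\|+2\sqrt2+2\tau\sqrt m\le(1+\gamma/8)U+3.$$

Define $w^+$ by the first equation of (8). Put $H=\gamma I+AA^\top/(\mu+\gamma)$ and $e=\mu w+A^\top y$, so that $\|e\|\le\sqrt2$. The second equation of (8) is then equivalent to

$$a=\Psi(a):=(I+H)^{-1}\Big((H-I)v(a)-\frac{2Ae}{\mu+\gamma}\Big).$$

The spectrum of $H$ lies in $[\gamma/2,2/\gamma]$, so $\|(I+H)^{-1}(H-I)\|\le(1-\gamma/2)/(1+\gamma/2)$. It follows that

$$\|\Psi(a)\|\le(1-\gamma/2)U+3+3/\gamma\le U.$$

Brouwer's theorem gives a fixed point, and hence a solution of (8).

At this point $a=A(w^+-w)+(1-\gamma)(y^+-y)$, so $\|a\|^2\le2\|z^+-z\|^2$. The inequality $\langle X,Y\rangle\le\frac14\|X+Y\|^2$ bounds the left side of (9) by $\frac14\mathbb E\|g-a\|^2$. So (9) follows from (14).

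**Every solution contracts.** Cocoercivity of the gradients gives

$$\langle x^g-x^*,y^g-y^*\rangle-\mu\|y^g-y^*\|^2\ge0.$$

By (13), both differences have norm at most $3U\sqrt{mk}$. Quantization moves each by at most $\tau\sqrt{mk}$, and so changes the left side by at most $14Umk\tau$. Taking expectations and using Jensen's inequality and (9), we get

$$\mu\|y^+-y^*\|^2\le\langle\bar x-x^*,y^+-y^*\rangle+\tfrac\gamma2\|z^+-z\|^2+15Umk\tau.$$

By (8) and the optimality condition,

$$\langle\bar x-x^*,y^+-y^*\rangle=-\mu\|w^+-w^*\|^2-\tfrac\gamma2\big(\|z^+-z\|^2+\|z^+-z^*\|^2-\|z-z^*\|^2\big).$$

Combining the two displays gives

$$(\gamma+2\mu)\|z^+-z^*\|^2\le\gamma+30Umk\tau=\gamma+\mu.$$

As $\mu\le\gamma$, this implies $\|z^+-z^*\|^2\le1-\mu/(3\gamma)$, which completes the induction.

**Rounds and bits.** The objective is $2/\mu$-smooth, so $F(w)-F(w^*)\le\zeta^2/\mu$. Hence $\lceil3\gamma\sqrt\kappa\ln(2\kappa/\varepsilon)\rceil$ rounds suffice.

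The grid has $O(\Lambda/\sqrt\gamma)$ points. By (13), $(x_j^g-A_jw)/\zeta$ has norm $O(U\sqrt{mk})$, so $O(k\Lambda)$ bits encode it to error $\tau$. An upload therefore has at most $(C\Lambda^2/\sqrt\gamma)^k$ bits for an absolute constant $C$. The choice $\gamma=\max\{\mu,\,C^2\Lambda^4B^{-2/k}\}$ lies in $[\mu,1]$ and proves the theorem. ∎

## D Proofs of Corollaries 5.6 and 5.7

**Corollary 5.6.** The upper bound follows from Theorem 5.5. The lower bound is trivial if $\beta\ge k/4$. Otherwise take $h=\max\{7,\lceil\log k\rceil+2\}$. Then $2^{h-3}>\beta$ and $h+2<a$, so Theorem 5.4 applies for large $\kappa$. Up to $o(1)$, it gives the exponent

$$\frac12-\frac{2(\beta+h+4)}{k-2}\ \ge\ \frac12-\frac{2\beta}k-\frac{2h+9}{k-2}.\qquad∎$$

**Corollary 5.7.** Apply Theorem 5.4 with $h=7$, so that $B(2\kappa)^{11}=O(\kappa^{20})$. This gives the lower bounds in parts 1 and 3, because $T^*$ is nondecreasing in $k$.

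For fixed $k$, we have $B^{-2/k}=O(\kappa^{-18/k})$. For $k=o(\log D/\log\log D)$, the quantity $B^{1/k}$ eventually exceeds every fixed power of $\log\kappa$. Theorem 5.5 therefore gives the upper bounds in parts 1 and 2.

For uploads of $D^a$ bits, choose a constant $h\ge7$ with $2^{h-3}>a(h+2)$. Apply Theorem 5.4 with $m=D=\lceil(2\kappa)^{h+2}\rceil$. ∎
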